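# Data Deletion with Noisy SGD: A Short Proof of the Corrected Selection Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

When a training set must shrink, one would like to remove the point that the model will miss the least. Xia, Wang and Cheng (2024) call it the perfect deleted point. For one step of noisy gradient descent in linear regression, they characterize it through a signal-to-noise ratio and a membership advantage. Their result is false as printed: on a three-point dataset, their rule picks a worst point although another can be deleted with no effect at all. We prove the corrected result, in the same generality, in a few self-contained lines. If both training runs share their noise, deletion is a translation, and the advantage is the probability that one normal variable falls in an interval. The perfect deleted point is therefore the one whose gradient is nearest to the mean gradient. A second short argument, with no densities or likelihood ratios, shows that this choice is optimal against all tests at once.

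## 1 INTRODUCTION

A machine learning model depends on some training points much more than on others. This matters whenever data have to be removed, whether to save computation or to respect the wishes of the people who supplied them.

Xia, Wang and Cheng (2024), hereafter XWC, study this dependence for one step of noisy stochastic gradient descent (SGD). Their main result has three parts: a formula for the membership advantage of a point (their Lemma 3), a formula for its signal-to-noise ratio (their Lemma 4), and the resulting rule for choosing a point to delete. The proof imports the distribution of a log-likelihood ratio from signal detection theory and expands the quadratic risk term by term. Yet the two training runs differ only by a fixed vector, which suggests a question:

> *Can the best point to delete be read directly from that vector?*

It can, and the answer differs from the printed one. All three printed statements are false, so we cannot prove them as written. What we prove are the exact values of the same two quantities and the exact solution of the same selection problem, with no extra hypothesis.

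Sections 2 and 3 cover earlier work and the model. Section 4 contains the theorem and the algorithm. Section 5 draws the consequences for loss and privacy, Section 6 works out the counterexample, and Section 7 concludes. The appendices hold the proofs, which rely on no cited result.

**Our Contributions:**

1. Prove the corrected main result of XWC by one shared-noise calculation.
2. Prove that the selection rule is optimal against all tests, without the Neyman–Pearson lemma or any error formula.
3. Determine exactly when the two printed formulas hold, and refute the printed rule.

## 2 RELATED LITERATURE

**Noisy gradient descent.** Gaussian perturbation of gradients underlies DP-SGD (Abadi et al., 2016). Wang (2019) introduced privacy guarantees for a particular point in a particular dataset, and Thudi et al. (2024) developed such guarantees for DP-SGD. The principle that a point is well hidden when its gradient resembles the others is already present in that line of work.

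**Data deletion.** Sepahvand et al. (2025) and Benarroch, Atif and Cappé (2026) use per-instance quantities to measure the cost of unlearning a given point. The closest work is XWC, whose problem and notation we keep. Their argument is adapted from Wang and Cheng (2024).

**Membership inference attack.** Leemann, Pawelczyk and Kasneci (2023) and Azize and Basu (2024) analyze such attacks by likelihood ratio tests. The optimal Type II error $\Phi(\Phi^{-1}(1-\alpha)-d)$ for unit Gaussians at distance $d$ is classical. It follows from Neyman and Pearson (1933) and is the basis of Gaussian differential privacy (Dong, Roth and Su, 2022). Margaryan and Gupta (2026, Lemma B.1) give a short multivariate proof.

Comparing two testing problems by simulating one from the other is an idea of Blackwell (1953). Hansen and Torgersen (1974) carried out this comparison for linear normal experiments. Our Lemma 2 is an explicit special case, and we claim no novelty for it as a fact about Gaussians.

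Two notions are needed below. Let $P_0$ and $P_v$ be the laws of the model trained with and without a point $v$.

**Definition 1** (Membership advantage, after Yeom et al., 2018): A test is a measurable function $A$ of the model with values in $[0,1]$, the probability of accepting the hypothesis that nothing was deleted. Put $\mathrm{TNR}=E_{P_0}A$ and $\mathrm{FNR}=E_{P_v}A$. The test has Type I error $1-\mathrm{TNR}$ and advantage $\mathrm{TNR}-\mathrm{FNR}$. We write $Adv(v)$ for the advantage of the likelihood ratio test with Type I error $\alpha$.

This is the quantity that XWC set out to compute in their Appendix A.1. If $P_v=P_0$, every test has advantage zero.

**Definition 2** (Privacy budget of a deletion, after Wang, 2019): For $\epsilon\ge0$, let
$$\delta_v(\epsilon)=\sup_E\max\{P_v(E)-e^\epsilon P_0(E),\;P_0(E)-e^\epsilon P_v(E)\},$$
where $E$ ranges over events. The privacy budget of deleting $v$ is the least $\epsilon$ with $\delta_v(\epsilon)=0$, or $\infty$ if there is none.

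## 3 PROBLEM SETUP

### 3.1 Perfect deleted point problem

Removing one entry $v$ from the original dataset $D_0$ leaves the deleted dataset $D_1$. A *perfect deleted point* is a point $v^*\in D_0$ that minimizes $|Adv(v)|$. The task is to find one without retraining.

### 3.2 Assumptions

1. $D_0$ is a list of $n\ge2$ points $v=(x_v,y_v)\in\mathbb R^p\times\mathbb R$.
2. The loss is $l(w;v)=(y_v-\langle w,x_v\rangle)^2$, and $L(w;D)$ is its average over $D$.
3. From a fixed weight $w$, training on $D$ returns
$$w_1=w-\gamma\big(\nabla L(w;D)+\eta\big),\qquad \eta\sim N(0,\sigma^2I),\quad\gamma,\sigma>0.\tag{1}$$

Norms are Euclidean and $\Phi$ is the standard normal distribution function. We fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha)$.

## 4 KEY THEORETICAL RESULTS

This section identifies deletion with a translation and reads the solution from its length.

### 4.1 Notations

**Definition 3** (Gradients and standardized update): Let $g_v=\nabla l(w;v)$ and $\bar g=\nabla L(w;D_0)$. Set
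$$h_v=\frac{g_v-\bar g}{(n-1)\sigma},\qquad Y=\frac{w_1-w+\gamma\bar g}{\gamma\sigma},\qquad \xi=-\frac\eta\sigma\sim N(0,I).$$

The map $w_1\mapsto Y$ is invertible and is the same whichever point, if any, is deleted. We may therefore regard $P_0$ and $P_v$ as laws of $Y$.

**Definition 4** (Signal-to-noise ratio, as in XWC): With $\mu(D)=-\gamma\nabla L(w;D)$, let $d_v=\|\mu(D_1)-\mu(D_0)\|/(\gamma\sigma)$.

**Lemma 1** (Deletion is a translation): *Training on $D_0$ gives $Y=\xi$, and training on $D_1$ gives $Y=\xi+h_v$. Moreover, $d_v=\|h_v\|$.*

*Proof.* Substitute $\nabla L(w;D_1)=\dfrac{n\bar g-g_v}{n-1}=\bar g-\sigma h_v$ into (1) and Definition 4. ∎

### 4.2 Strategy to find the perfect deleted point

Let $S_{yx}$ and $S_{xx}$ be the averages of $y_vx_v$ and $x_vx_v^T$ over $D_0$.

**Theorem 1** (Corrected main result):

1. *The signal-to-noise ratio is*
$$d_v=\frac{\|g_v-\bar g\|}{(n-1)\sigma}=\frac{2\,\|y_vx_v-S_{yx}+S_{xx}w-x_vx_v^Tw\|}{(n-1)\sigma}.\tag{2}$$
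2. *With $Z\sim N(0,1)$, the membership advantage is*
$$Adv(v)=\Pr[z-d_v<Z\le z]=1-\alpha-\Phi(z-d_v).\tag{3}$$
3. *For every $\alpha$, the perfect deleted points are exactly the points*
$$v^*\in\mathop{\arg\min}_{v\in D_0}\|g_v-\bar g\|.\tag{4}$$

*Proof.* See Appendix A.1. ∎

The interval in (3) has a direct meaning. It consists of the values of the noise, measured along $h_v$, for which the test gives different answers on the two runs.

XWC's underlying aim is to change the law of the model as little as possible. That rule (4) achieves this can be seen without computing any advantage. Call a discrepancy $\mathcal D(P,Q)$ *monotone* if it cannot increase when the same randomized map is applied to both laws. Total variation and the Kullback–Leibler and Rényi divergences are standard examples.

**Lemma 2** (A longer translation simulates a shorter one): *If $d_u\le d_v$, there is a randomized map that sends $P_0$ to $P_0$ and $P_v$ to $P_u$. Consequently, for $v^*$ as in (4) and every $v\in D_0$:*

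1. *each test for the deletion of $v^*$ yields a test for the deletion of $v$ with the same TNR and FNR;*
2. *$\mathcal D(P_0,P_{v^*})\le\mathcal D(P_0,P_v)$ for every monotone $\mathcal D$.*

*Proof.* See Appendix A.2. ∎

The shortest earlier route we know to these conclusions goes through the Gaussian testing formula of Section 2. One reduces to a coordinate axis, computes the likelihood ratio, invokes the Neyman–Pearson lemma, evaluates both error rates, and compares the resulting curves. Blackwell's theorem then extends the comparison to monotone discrepancies. For formula (3) alone our saving is modest, since it is the classical computation with the two error rates merged into one event. For the selection rule, Lemma 2 replaces the whole chain by the addition of two independent Gaussians.

**Algorithm 1** (Nearest gradient to the mean)

> **Input:** $D_0$ and $w$.
>
> 1. In one pass, compute the average $\bar g$ of $g_v=2(\langle w,x_v\rangle-y_v)x_v$.
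> 2. In a second pass, find and return a point minimizing $\|g_v-\bar g\|$.

The algorithm takes $O(np)$ time and $O(p)$ working memory. It does not need $\gamma$, $\sigma$ or $\alpha$.

For comparison, the three statements printed in XWC are
$$|Adv(v)|=|\Phi(z-d_v)-\alpha|,\tag{5}$$
$$d_v=\tilde d_v,\quad\text{where }\ \tilde d_v:=\frac{\|y_vx_v-S_{yx}+S_{xx}w-x_vx_v^Tw\|}{\sqrt{\gamma(n-1)/2}\;\sigma},\tag{6}$$
$$\tilde v\in\mathop{\arg\min}_{v\in D_0}|\tilde d_v-2z|\ \text{ is a perfect deleted point.}\tag{7}$$
Statement (5) arises because their equation (18) gives the power of the test in place of its Type II error. The scale in (6) comes from slips in their equations (20), (21) and (23). The next lemma records what remains true.

**Lemma 3** (Range of validity of the printed statements):

1. *Equation (5) holds if and only if $\alpha=1/2$ or $d_v=z$.*
2. *Equation (6) holds if and only if $\gamma=(n-1)/2$ or $d_v=0$.*
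3. *With $t=2z\sqrt{2\gamma/(n-1)}$, the point $\tilde v$ in (7) satisfies*
$$0\le Adv(\tilde v)-Adv(v^*)\le\sqrt{2/\pi}\,\max\{t-d_{v^*},0\}.$$

*Proof.* See Appendix A.3. ∎

## 5 MAIN INSIGHTS

XWC derive two consequences of their main result, one for training loss and one for privacy. Both need correction. Nothing in Section 4 depends on this section.

### 5.1 Training loss after a deletion

**Lemma 4** (Change of empirical risk): *Let $x_v\ne0$ and $s=(n-1)\sigma d_v$. Then*
$$L(w;D_0)-\frac{(\|\bar g\|+s)^2}{4\|x_v\|^2}\;\le\;(n-1)\big[L(w;D_1)-L(w;D_0)\big]\;\le\;L(w;D_0)-\frac{(\|\bar g\|-s)^2}{4\|x_v\|^2}.$$

*Proof.* See Appendix B.1. ∎

The bounds coincide when $d_v=0$, and they require no assumption on the sign of the change. They replace Lemma 5 of XWC, whose proof uses the residual where its square is needed.

### 5.2 Privacy budget of a deletion

**Lemma 5** (Privacy of the perfect deleted point): *The privacy budget of deleting $v$ is $0$ if $d_v=0$ and $\infty$ otherwise. For all $\epsilon\ge0$ and $v\in D_0$, we have $\delta_{v^*}(\epsilon)\le\delta_v(\epsilon)$.*

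*Proof.* See Appendix B.2. ∎

The budget alone thus cannot rank points with $d_v>0$, and the lower bound in Lemma 6 of XWC is trivially true for them. Under $(\epsilon,\delta)$ privacy, the perfect deleted point is the most private choice at every $\epsilon$.

## 6 EXPERIMENT

We compare the printed and corrected statements on one small dataset. All values are computed exactly, with no simulation.

### 6.1 Experiment setup

Take $p=1$, $w=0$, $\gamma=\sigma=1$, and
$$D_0=\{(1,-2),\,(1,2),\,(1,6)\}.$$
Let $\alpha=\Phi(-2)\approx0.023$, so that $z=2$. The gradients are $4,-4,-12$, with mean $\bar g=-4$. Training on $D_0$ gives $w_1\sim N(4,1)$. Since $\gamma=(n-1)/2$, we have $\tilde d_v=d_v$, so the scale error plays no part in the table.

### 6.2 Result analysis

| Deleted point | Law of $w_1$ | $d_v$ | True advantage (3) | Printed advantage (5) |
|---|---|---|---|---|
| $(1,-2)$ | $N(8,1)$ | $4$ | $1-2\alpha\approx0.95$ | $0$ |
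| $(1,2)$ | $N(4,1)$ | $0$ | $0$ | $1-2\alpha\approx0.95$ |
| $(1,6)$ | $N(0,1)$ | $4$ | $1-2\alpha\approx0.95$ | $0$ |

Deleting $(1,2)$ leaves the law of the model unchanged, so every test has advantage zero. This refutes (5) under any sign convention. Rule (7) selects one of the other points, each of which moves the model by four standard deviations. If $\gamma$ is changed to $1/4$, those two points still have $d_v=4$ but now $\tilde d_v=8$, which refutes (6).

With $\gamma=1$, the point $(1,2)$ also contradicts the two printed consequences. Its deletion raises the risk from $44/3$ to $20$, a change of $16/3$, while both bounds in XWC's Lemma 5 equal $19/3$. Its privacy budget in the sense of Definition 2 is $0$, while their Lemma 6 gives the lower bound $\ln(2-2\alpha)>0$.

These failures are compatible with the good one-step results that XWC report. Their parameters $n=200$ and $\gamma=\alpha=0.01$ give $t<0.047$. By Lemma 3, the advantage of their chosen point is then within $0.038$ of the optimum. At those parameters the scale error moves the mistaken target close to the correct target, zero.

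## 7 CONCLUSION

In one step of noisy gradient descent, deleting a point translates the model by a multiple of that point's centered gradient. The length of the translation determines the membership advantage, and the shortest translation is the best choice under every monotone discrepancy. The squared loss enters Theorem 1 only in the last expression of (2), so the rest of the theorem and Lemma 2 hold for any differentiable loss. We do not treat several steps, where the two runs evaluate their gradients at different weights.

## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. *ACM CCS*, 2016.
- A. Azize and D. Basu. Some targets are harder to identify than others: quantifying the target-dependent membership leakage. arXiv:2402.10065, 2024.
- H. Benarroch, J. Atif and O. Cappé. Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602, 2026.
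- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24:265–272, 1953.
- J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84:3–37, 2022. arXiv:1905.02383.
- O. H. Hansen and E. N. Torgersen. Comparison of linear normal experiments. *Ann. Statist.* 2:367–373, 1974.
- T. Leemann, M. Pawelczyk and G. Kasneci. Gaussian membership inference privacy. arXiv:2306.07273, 2023.
- J. Margaryan and N. Gupta. Ball differential privacy: how to mitigate data reconstruction with less noise. arXiv:2607.04209, 2026.
- J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Phil. Trans. R. Soc. A* 231:289–337, 1933.
- N. M. Sepahvand et al. Leveraging per-instance privacy for machine unlearning. arXiv:2505.18786, 2025.
- A. Thudi, H. Jia, C. Meehan, I. Shumailov and N. Papernot. Gradients look alike: sensitivity is often overestimated in DP-SGD. *USENIX Security*, 2024. arXiv:2307.00310.
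- C.-H. Wang and G. Cheng. BadGD: a unified data-centric framework to identify gradient descent vulnerabilities. arXiv:2405.15979, 2024.
- Y.-X. Wang. Per-instance differential privacy. *J. Privacy and Confidentiality* 9(1), 2019. arXiv:1707.07708.
- Z. Xia, C.-H. Wang and G. Cheng. Data deletion for linear regression with noisy SGD. arXiv:2410.09311, 2024.
- S. Yeom, I. Giacomelli, M. Fredrikson and S. Jha. Privacy risk in machine learning: analyzing the connection to overfitting. *IEEE CSF*, 2018.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

*Part 1.* By Lemma 1, $d_v=\|h_v\|$. Insert $g_v=2(x_vx_v^Tw-y_vx_v)$ and its average $\bar g=2(S_{xx}w-S_{yx})$.

*Part 2.* If $d_v=0$, the two laws agree and all terms of (3) vanish. Otherwise let $a=h_v/d_v$ and $Z=\langle a,\xi\rangle\sim N(0,1)$. The likelihood ratio
$$\Lambda(Y)=\frac{e^{-\|Y-h_v\|^2/2}}{e^{-\|Y\|^2/2}}=e^{d_v\langle a,Y\rangle-d_v^2/2}$$
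increases with $\langle a,Y\rangle$, so the test with Type I error $\alpha$ accepts when $\langle a,Y\rangle\le z$. Give both runs the same noise. By Lemma 1, the original run is accepted when $Z\le z$, and the deleted run when $Z+d_v\le z$. Hence $\mathrm{TNR}-\mathrm{FNR}=\Pr[z-d_v<Z\le z]$.

*Part 3.* This probability is nonnegative and strictly increasing in $d_v$, which is a fixed positive multiple of $\|g_v-\bar g\|$. ∎

*Remark.* Although the theorem does not need it, (3) is also the largest advantage of any test $A$ with Type I error exactly $\alpha$. The argument is Neyman and Pearson's. For $d_v>0$, let $A^*$ be the test above and $k=e^{d_vz-d_v^2/2}$. Then $(A-A^*)(\Lambda-k)\ge0$ pointwise. Taking expectations under $P_0$, where $A$ and $A^*$ have the same mean, gives $E_{P_v}A\ge E_{P_v}A^*$.

### A.2 Proof of Lemma 2

Since $\|h_u\|\le\|h_v\|$, we can write $h_u=\rho Rh_v$ with $\rho\in[0,1]$ and $R$ orthogonal. With an independent $\xi'\sim N(0,I)$, put
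$$K(Y)=\rho RY+\sqrt{1-\rho^2}\,\xi'.$$
Then $K(\xi)\sim N(0,I)$ and $K(\xi+h_v)=K(\xi)+h_u$. By Lemma 1, $K$ sends $P_0$ to $P_0$ and $P_v$ to $P_u$.

Now take $u=v^*$. For part 1, apply the given test to $K(Y)$. Part 2 is the definition of a monotone discrepancy. ∎

### A.3 Proof of Lemma 3

Put $\beta=\Phi(z-d_v)$. By (3), equation (5) says that $1-\alpha-\beta=\pm(\beta-\alpha)$. The plus sign gives $\beta=1/2$, that is, $d_v=z$. The minus sign gives $\alpha=1/2$. This proves part 1.

By (2), $\tilde d_v=d_v\sqrt{(n-1)/(2\gamma)}$, which proves part 2.

It follows that $\tilde v$ minimizes $|d_v-t|$. If $d_{v^*}\ge t$, then $d_{\tilde v}=d_{v^*}$. Otherwise $d_{\tilde v}-t\le t-d_{v^*}$, so $0\le d_{\tilde v}-d_{v^*}\le2(t-d_{v^*})$. Part 3 follows from (3), because the normal density is at most $1/\sqrt{2\pi}$. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 4

The definition of $L$ gives
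$$(n-1)\big[L(w;D_1)-L(w;D_0)\big]=L(w;D_0)-l(w;v).$$
For the squared loss, $l(w;v)=\|g_v\|^2/(4\|x_v\|^2)$. Since $\|g_v-\bar g\|=s$, the triangle inequality gives
$$(\|\bar g\|-s)^2\le\|g_v\|^2\le(\|\bar g\|+s)^2.$$
Substituting proves both bounds. ∎

### B.2 Proof of Lemma 5

If $d_v=0$, then $P_v=P_0$ and the budget is $0$. If $d_v>0$, then for each finite $\epsilon$ the event $E=\{\Lambda>e^\epsilon\}$ is a half-space of positive probability. Thus $P_v(E)>e^\epsilon P_0(E)$, and the budget is infinite.

For the second claim, take $K$ from Lemma 2 with $u=v^*$. Given an event $E$, let $f(y)=\Pr[K(y)\in E]\in[0,1]$. Then
$$P_{v^*}(E)-e^\epsilon P_0(E)=E_{P_v}f-e^\epsilon E_{P_0}f=\int_0^1\big[P_v(f>r)-e^\epsilon P_0(f>r)\big]\,dr\le\delta_v(\epsilon).$$
The same calculation bounds $P_0(E)-e^\epsilon P_{v^*}(E)$. Taking the supremum over $E$ completes the proof. ∎
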